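# SHUFFLED FEEDBACK ONLY DELAYS WORST-CASE OVERFITTING IN GAUSSIAN SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A discovery loop proposes formulas in batches, reads their scores and proposes again. A natural control for the resulting overfitting is to shuffle the scores, so that the proposer sees the numbers but not which formula earned them. We ask how much protection this gives in the worst case. We work on a Gaussian null with $r$ rounds of $b$ candidates. The proposer sees every score exactly and may form linear combinations, but each candidate must carry fresh variance at least $\sigma^2\le 1/2$. With labelled scores, the best attainable score has order $\sqrt{rb}$.

First, we prove that with shuffled scores its expectation is at most a constant times $\min\{\sqrt{rb},\,(r/\sigma)L^{3/2}\}$, where $L=\log(e+\sigma^2b/r)$. Second, for $r\ge C\log\log(4b)$ we give a searcher that attains this bound up to a factor of order $(1+\sigma L)^{2/3}$. That factor is a constant whenever $\sigma\le1/\log b$. The searcher uses the overfit it has already accumulated to label its next batch. It follows that, in this range of $r$, shuffling gains more than a constant factor exactly when $r=o(\sigma^2b)$. Third, shuffled feedback can defeat the Bonferroni, Benjamini–Hochberg and Gaussian max-$t$ corrections with probability tending to one. It can do so even in a two-level cluster grammar that allows neither repeats nor linear combinations.

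## 1 INTRODUCTION

Anonymous (2027) shows that standard significance tests over-reject when an alpha-mining loop reads its own scores. The causal evidence comes from a second arm, which runs the same loop with the scores randomly reassigned to formulas. That arm stays near nominal size in the main experiment. The paper notes that the arm still sees the multiset of scores, and checks its validity empirically.

How much could a searcher extract from that multiset? Averaging each batch reveals one number per round, which builds a score of order $\sqrt r$. Labelled feedback reveals $b$ numbers per round and builds $\sqrt{rb}$. One might expect the answer to stay near the first figure, since a histogram of noisy scores has few resolvable features.

It does not, because the searcher controls the width of the histogram. A formula whose spurious score is known to be $s$ can be mixed into new candidates to place their scores anywhere in an interval of length about $s$. Position then serves as a label. More overfit supplies more labels, and more labels supply more overfit.

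**Contributions.** All results concern the Gaussian null of Section 3.

1. **Shuffled feedback permits at most linear growth in the number of rounds, up to a logarithm** (Proposition 1). This holds for every searcher whose candidates carry fresh variance $\sigma^2$.
2. **Linear growth is attained** (Proposition 2), given linear combinations and $r\ge C\log\log(4b)$. The bounds match up to constants when $\sigma\le1/\log b$, including the power of the logarithm. For larger $\sigma$ they differ by $O((\log b)^{2/3})$.
3. **The protection ends at $r\asymp\sigma^2b$** (Corollary 1), under the same conditions. For a total budget $M=rb$, batches must be much larger than $\sqrt M/\sigma$ for shuffling to gain more than a constant.
4. **The shuffled control carries no worst-case guarantee** (Corollary 2 and Proposition 3). In the cluster grammar for which Anonymous (2027) obtains a $\sqrt2$ inflation with labels, an inflation of at least $1.28$ survives without them.

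## 2 RELATED WORK

**Adaptive data analysis.** Adaptive queries can overfit a holdout, and the known defences perturb or withhold answers (Dwork et al., 2015; Hardt & Ullman, 2014; Blum & Hardt, 2015). Russo & Zou (2016) bound the bias by mutual information, and Lemma 1 is a form of their inequality. Wang et al. (2016) study the Gaussian minimax problem with labelled answers. Allouah & Duchi (2026) show that revealing only a winner's identity can still be costly. We treat the opposite restriction, in which all values are revealed and all identities withheld. We know of no earlier bound for that problem.

**Unlabelled measurements.** Unnikrishnan et al. (2015) recover a vector from unordered noiseless random measurements, and Pananjady et al. (2016) determine when the permutation can be recovered under noise. Their designs are fixed in advance. Our searcher adapts its design and never recovers the permutation. It uses Fourier deconvolution (Carroll & Hall, 1988) and the familiar sparse-recovery device of reading an index from a weighted sum. Proposition 3 uses CountSketch (Charikar et al., 2002).

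**Permutation channels.** A shuffled batch is one use of a noisy permutation channel (Makur, 2020; Tang & Polyanskiy, 2021). The closest information bound is Corollary 1.4 of Han & Niles-Weed (2024), which covers Gaussian noise. Its additive term is cubic in the ratio of the input range to the noise level. Here that ratio grows during the search, so we need a bound linear in it. Lemma 2 supplies one, using a discrete Gaussian decomposition of the kind found in lattice sampling (Peikert, 2010).

## 3 WHAT SHUFFLED SCORES REVEAL

Let $W\sim N(0,I_d)$, with $d$ as large as the searcher likes. A *candidate* is a unit vector $f$ with score $S(f)=\langle f,W\rangle$. Every centred, unit-variance Gaussian field on a finite grammar has this form. A search submits $r$ batches of at most $b$ candidates, where $b\ge2$. Put $M=rb$, and let $T$ be the largest $|S(f)|$ among the submitted candidates.

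**Definition 1 (Shuffled search).** *A searcher is* shuffled *if each batch depends only on an independent random seed and on the multisets of scores of the earlier batches.*

This is equivalent to the formal control of Anonymous (2027), which permutes the whole score history before each round. Successive histories differ by the multiset of the latest batch.

**Assumption 1 ($\sigma$-novelty).** *In each round, project the batch onto the orthogonal complement of all earlier candidates. The Gram matrix of the projections is at least $\sigma^2I$.*

Throughout, $0<\sigma^2\le1/2$ and $\rho=\sqrt{1-\sigma^2}$. The main example is a batch of *variants* $\rho g+\sigma e$, each with its own unused coordinate vector $e$. These are the variants of Anonymous (2027).

Let $V$ be the supremum of $\mathbb E\,T$ over shuffled $\sigma$-novel searchers, and let $V_{\rm lab}$ be the same supremum with labelled scores. For $r\ge2$ we have $V_{\rm lab}\asymp\sqrt M$ (Appendix A). Define

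$$
L=\log\Big(e+\frac{\sigma^2b}{r}\Big),\qquad U=\min\Big\{\sqrt M,\ \frac r\sigma L^{3/2}\Big\}. \tag{1}
$$

The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.1 THE UPPER BOUND

**Proposition 1 (Shuffling limits the growth of overfit).** *For all $r$, $b$ and $\sigma$ as above, $V\le CU$.*

Suppose the searcher has learned $I$ nats so far. Its next scores then lie in a range of about $\sqrt I$. A noisy histogram on that range has about $\sqrt{IL}/\sigma$ resolvable cells, each worth about $L$ nats. So $\sqrt I$ grows by about $L^{3/2}/\sigma$ per round. The proof is in Appendix A.

### 3.2 A SEARCHER THAT LABELS ITS OWN BATCHES

**Proposition 2 (The bound is nearly attained).** *If $r\ge C\log\log(4b)$, there is a shuffled $\sigma$-novel searcher, submitting full batches of variants, for which*

$$
\Pr\Big(T\ge\frac{c\,U}{(1+\sigma L)^{2/3}}\Big)\ge1-e^{-cr}.
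$$

*In particular, $V\asymp U$ when $\sigma\le1/\log b$ or $r\ge\sigma^2b$.*

The searcher keeps an *anchor*, a direction whose score $s$ it has measured. Loading on the anchor gives each new candidate a chosen offset, its *tag*. By drawing the tags from an oscillating density, the searcher makes each Fourier coefficient of the histogram report on a separate block of fresh coordinates. The coefficient is accurate enough to name one unusually large coordinate in its block. These coordinates are added to the anchor, which widens the range of tags for the next batch. The proof is in Appendix B.

**Corollary 1 (The threshold).** *Along any sequence of parameters with $r\ge C\log\log(4b)$,*

$$
V/V_{\rm lab}\to0\quad\text{if and only if}\quad r/(\sigma^2b)\to0 .
$$

## 4 CONSEQUENCES FOR THE SHUFFLED CONTROL

### 4.1 STANDARD CORRECTIONS FAIL

**Corollary 2 (Size tends to one).** *Fix a level $\alpha\in(0,1)$ and let $r\to\infty$ with $r\ge C\log\log(4b)$. Against the searcher of Proposition 2, the two-sided Bonferroni, Holm, Benjamini–Hochberg and Benjamini–Yekutieli procedures each make a false discovery with probability tending to one. So does the Gaussian max-$t$ test calibrated on the covariance of the realised candidates.*

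Large batches are therefore a poor defence of validity. Order $\log\log b$ rounds suffice to break these tests.

### 4.2 LINEAR COMBINATIONS ARE NOT NEEDED

The cluster grammar of Anonymous (2027) has representatives with independent standard normal scores, each with a supply of variants. That paper's labelled searcher exceeds the fixed-design scale $\sqrt{2\log M}$ by the factor $\rho+\sqrt{1-\rho^2}$. It relies on knowing which representative scored best. A different searcher can do without this.

**Proposition 3 (Failure in the cluster grammar).** *Fix $\rho\in(0,1)$ and let $b\to\infty$. In the cluster grammar with sufficiently many representatives and variants, there is a shuffled searcher with $r=O(\log^3b)$ that submits only variants, never repeats one, and with probability tending to one has*

$$
T\ge\Big(\rho^2\sqrt{\tfrac{2}{1+\rho^2}}+\sqrt{1-\rho^2}-o(1)\Big)\sqrt{2\log M}.
$$

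*The constant exceeds $1$, so the tests of Corollary 2 again have size tending to one.*

At $\rho^2=1/2$ the constant is $1/\sqrt3+1/\sqrt2\approx1.28$, against $1.41$ with labels. Appendix C contains this proof and those of the corollaries.

**Remark 1 (A control that is valid by construction).** Give the proposer correctly labelled scores computed on an independent copy of $W$, and test its candidates on $W$. The candidate set then has the same law as in the adaptive arm but is independent of the tested data. Every valid fixed-design correction keeps its guarantee. This is the yoked control of experimental psychology.

## 5 DISCUSSION

Shuffling removes the labels, but a searcher can rebuild them from its own overfit. For a shuffled arm, nominal size is therefore evidence about the particular proposer. It does not follow from the design of the arm.

The results have three limits. First, for constant $\sigma$ and $r\ll b$, the power of $L$ remains undetermined between $5/6$ and $3/2$, and Proposition 3 is only a lower bound. Second, the model is Gaussian and the constants are not optimised, so the bounds give no numerical thresholds for small searches. Third, our searchers read the full multiset, whereas the prompt implemented by Anonymous (2027) displays only part of it. We do not claim that a language model finds these strategies, and the results do not contradict that paper's measurements.

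## A PROOF OF PROPOSITION 1

We use a standard fact, proved by induction on the measurements. Given the results of adaptively chosen linear measurements of a standard Gaussian vector, its projection orthogonal to their span is still standard Gaussian.

**The labelled benchmark.** Orthonormalise the candidates in order of submission. The resulting scores are at most $M$ independent standard normals, and their Euclidean norm bounds $T$. Hence $V\le V_{\rm lab}\le\sqrt M$. Conversely, a labelled searcher can read $(r-1)b$ coordinates of $W$, normalise that vector and submit a variant of it. This gives $V_{\rm lab}\ge c\sqrt M$ for $r\ge2$.

**Lemma 1.** *If unit vectors $f_1,\dots,f_n$ are functions of a random variable $Y$, then*
$$\mathbb E\max_i|\langle f_i,W\rangle|\le\sqrt{2\big(I(W;Y)+\log2n\big)}.$$

*Proof.* Apply the Donsker–Varadhan inequality against the product of the marginals of $W$ and $Y$. For $\lambda>0$ it gives $\lambda\,\mathbb E\max_i|\langle f_i,W\rangle|\le I(W;Y)+\log2n+\lambda^2/2$. Optimise over $\lambda$. □

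**Lemma 2 (Information in one shuffled batch).** *Let $\theta\in\mathbb R^b$ be random, let $\varepsilon\sim N(0,I_b)$ be independent of it, and let $Y$ be the multiset of coordinates of $X=\theta+\tau\varepsilon$, where $\tau>0$. For every $L\ge1$,*

$$
I(\theta;Y)\le2be^{-L}+10L^{3/2}\Big(\frac{\mathbb E\|\theta\|_\infty}{\tau}+\sqrt{\log4b}\Big).
$$

*Proof.* Let $\varphi_s$ be the $N(0,s^2)$ density, and put $\Delta=\tau/\sqrt L$ and $\delta=e^{-L}/20$. For $s\ge\tau/2$ and any $a$, Poisson summation gives

$$
\Big|\Delta\sum_{j\in\mathbb Z}\varphi_s(j\Delta-a)-1\Big|\le2\sum_{n\ge1}e^{-\pi^2Ln^2/2}\le\delta. \tag{2}
$$

Given $(\theta,X)$, draw independent integers $J_i$ with $\Pr(J_i=j)\propto\varphi_{\tau/2}(j\Delta-(X_i+\theta_i)/2)$. With $s=\tau/\sqrt2$ we have the identity

$$
\varphi_\tau(x-\theta_i)\,\varphi_{\tau/2}\big(u-\tfrac{x+\theta_i}2\big)=\varphi_s(u-\theta_i)\,\varphi_s(x-u).
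$$

So, given $\theta$, the pairs $(J_i,X_i)$ are independent, with densities

$$
\Delta\,\varphi_s(j\Delta-\theta_i)\,\varphi_s(x-j\Delta)/\Theta,\qquad\text{where }\Theta\in[1-\delta,1+\delta]. \tag{3}
$$

Let $H$ be the multiset of the $J_i$. Then $I(\theta;Y)\le I(\theta;Y\mid H)+\operatorname{Ent}(H)$, and we bound the two terms in turn.

Let $Q_H$ be the law of the multiset of independent $N(j\Delta,s^2)$ variables, one for each $j$ in $H$. By (3), the density of $X_i$ given $(\theta,J)$ is at most $\frac{1+\delta}{1-\delta}\varphi_s(x-J_i\Delta)$. Data processing gives

$$
I(\theta;Y\mid H)\le\mathbb E\,\mathrm{KL}(P_{Y\mid\theta,J}\,\|\,Q_H)\le b\log\tfrac{1+\delta}{1-\delta}\le be^{-L}.
$$

Next put $N=\max_i|J_i|$, whose entropy is at most $(\mathbb EN+1)\log2$. Given $N$, the number of possible multisets is at most $\binom{b+2N}{2N}\le(1+z)^{b+2N}z^{-2N}$ for any $z>0$. Taking $z=e^{-L}$ gives

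$$
\operatorname{Ent}(H)\le be^{-L}+5L(\mathbb EN+1).
$$

Finally, (2) and (3) give $\mathbb E\,e^{\lambda(J_i\Delta-\theta_i)}\le2e^{\lambda^2s^2/2}$ for all real $\lambda$. Hence $\mathbb E\max_i|J_i\Delta-\theta_i|\le\tau\sqrt{\log4b}$, and

$$
\mathbb EN\le\sqrt L\,\big(\mathbb E\|\theta\|_\infty/\tau+\sqrt{\log4b}\big).
$$

The right side is at least one, so the lemma follows. □

**The recursion.** Fix the searcher's seed. Write $W=(W'+W'')/\sqrt2$ with $W',W''$ independent and standard. Let $X_t$ be the score vector of round $t$ and $Y_t$ its multiset. Put $I_t=I(W';Y_{\le t})$, which equals $I(W'';Y_{\le t})$ by symmetry, and put $K_t=I_t+\log4b$. Lemma 1, applied to $W'$ and to $W''$, gives

$$
\mathbb E\|X_t\|_\infty\le2\sqrt{K_{t-1}},\qquad \mathbb E\,T\le2\sqrt{K_r+\log r}. \tag{4}
$$

Condition on $W'$ and on the inner products of $W''$ with all earlier candidates. These determine $Y_{<t}$. By Assumption 1, $X_t$ is conditionally Gaussian with covariance at least $\sigma^2I/2$. We may therefore write $X_t=\theta+\tau\varepsilon$, with $\tau=\sigma/\sqrt2$ and $\varepsilon$ independent of $(\theta,W',Y_{<t})$. Consequently

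$$
I_t-I_{t-1}=I(W';Y_t\mid Y_{<t})\le I(\theta;Y_t\mid Y_{<t}),
$$

and Jensen's inequality gives $\mathbb E\|\theta\|_\infty\le\mathbb E\|X_t\|_\infty$.

Apply Lemma 2 conditionally on $Y_{<t}$, with $L$ as in (1). Its bound is increasing in the batch size and linear in $\mathbb E\|\theta\|_\infty$, so it can be averaged over the past. Since $be^{-L}\le r/\sigma^2$,

$$
K_t\le K_{t-1}+\frac{2r}{\sigma^2}+\frac{40L^{3/2}}\sigma\sqrt{K_{t-1}}.
$$

The $K_t$ are thus finite, and they are nondecreasing. Summing gives

$$
K_r\le\log4b+\frac{2r^2}{\sigma^2}+\frac{40rL^{3/2}}\sigma\sqrt{K_r}.
$$

Also $\log4b\le\log4+L+\log(r/\sigma^2)\le3Lr/\sigma^2$. Hence $\sqrt{K_r}\le CrL^{3/2}/\sigma$, and (4) completes the proof. □

## B PROOF OF PROPOSITION 2

In this appendix $\tau=\sigma/\rho\le1$. To *probe* a unit vector $g$ is to submit a variant of it and divide the score by $\rho$. The result is $S(g)+\tau\varepsilon$ with fresh standard normal noise $\varepsilon$. The noise coordinates are never reused, so every batch is $\sigma$-novel. Averaging $b$ probes of one vector measures its score with error $N(0,\tau^2/b)$, and needs no labels.

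### B.1 ONE TAGGED BATCH

**Lemma 3.** *There are absolute constants $c_1>0$ and $\Lambda_0\in\mathbb N$ with the following property. Let $\Lambda\ge\Lambda_0$ be an integer, and put $\omega=\sqrt\Lambda/\tau$ and $m=\min\{\Lambda,\omega^{2/3}\}$. Suppose the searcher holds orthonormal vectors $u,u^\perp$ and a number $s$ with*

$$
(S(u)-s)^2+S(u^\perp)^2\le10\tau^2/b. \tag{5}
$$

*Let $N$ be an integer with $1\le N\le\min\{c_1\omega s,\ be^{-8\Lambda}\}$. Then one batch of $b$ probes yields a unit vector $v$, supported on fresh coordinates, such that $S(v)^2\ge c_1mN$ with probability at least $c_1$. The probability is conditional on the past, including all previously used coordinates of $W$.*

*Proof.* **Step 1: a band-limited threshold.** Put $\beta=10^{-4}$ and $k=\lfloor e^{\gamma m}\rfloor$, with $\gamma\in(0,1]$ to be fixed shortly. We choose $\Lambda_0$ after $\gamma$. Since $m\ge\Lambda_0^{1/3}$, we may take $k$ to be as large as needed.

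Define $x$ by $\Pr(N(0,1)>x)=1/k$, so that $\log k\le x^2\le2\log k$. Put

$$
\delta=\beta/x,\qquad p=\lceil2\log k\rceil,\qquad\Omega=6p/\delta .
$$

Then $\Omega\le C\beta^{-1}(\gamma m)^{3/2}$. Fix $\gamma$ so that $\Omega\le m^{3/2}/4$.

Let $\kappa(t)$ be the probability density proportional to $(\sin z/z)^{2p}$, where $z=\Omega t/(2p)$. Its Fourier transform is supported in $[-\Omega,\Omega]$. In the variable $z$, the unnormalised mass is at least $4/(3\sqrt p)$, as one sees from the range $|z|\le p^{-1/2}$. The mass on $|z|>3$ is at most $2\cdot3^{1-2p}/(2p-1)$. So $\kappa$ has mass at most $5k^{-4}$ outside $[-\delta,\delta]$.

Let $\psi=\mathbf 1_{[x,3x]}*\kappa$. Then

$$
|\psi(t)-\mathbf 1\{t>x\}|\le5k^{-4}\quad\text{whenever }|t-x|>\delta\text{ and }t<2x. \tag{6}
$$

Moreover $\psi(t)=\int_{-\Omega}^{\Omega}\hat\psi(y)e^{iyt}\,dy$, with $A:=\int|\hat\psi|\le2\Omega x/\pi\le\Lambda^2$.

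**Step 2: the batch.** Put

$$
n=\min\{N,\Lambda^2\},\qquad q=\lfloor N/n\rfloor,\qquad P=4\pi n/\omega,
$$

so that $N/2\le nq\le N$. For $\ell\le n$ let $\omega_\ell=(n+\ell)\omega/(2n)$. These frequencies are distinct multiples of $2\pi/P$ in $(\omega/2,\omega]$. For $j\le k$ let $w_j=\frac12+\frac j{4k}$.

Split the batch as evenly as possible into $q$ groups. Each has at least $b/(2q)\ge e^{8\Lambda}/2$ probes. Give the groups the offsets $o=0,3P,\dots,3(q-1)P$. Give each group its own $nk$ fresh coordinate vectors $e_{\ell j}$, with scores $\xi_{\ell j}$.

For each probe in a group, independently:

- draw $\ell$ and $j$ uniformly;
- draw $y$ with density $|\hat\psi(y)|/A$;
- draw a tag $a\in[o,o+P)$ with density $\big(1+w_j\cos(\omega_\ell a-\arg\hat\psi(y))\big)/P$.

Then probe

$$
g=\frac as\,u+\frac y{\omega_\ell}\,e_{\ell j}+\nu\,u^\perp,
$$

with $\nu\ge0$ chosen to make $g$ a unit vector. This is possible because $a\le3Pq\le12\pi N/\omega\le s/2$ when $c_1\le1/(24\pi)$, and because

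$$
|y|/\omega_\ell\le m^{3/2}/(2\omega)\le\tfrac12\min\{1,\Lambda\tau\}. \tag{7}
$$

By (5), the probe returns $X=X^\circ+\eta$, where

$$
X^\circ=a+(y/\omega_\ell)\,\xi_{\ell j}+\tau\varepsilon,\qquad|\eta|\le\tau\sqrt{10/b}.
$$

Given $\xi$, the $X^\circ$ in one group are i.i.d. For any $\ell'\le n$, integrating $e^{i\omega_{\ell'}a}$ over the tag gives zero unless $\ell'=\ell$, when it gives $w_j\hat\psi(y)/(2|\hat\psi(y)|)$. Therefore, for each $\ell\le n$,

$$
\mathbb E\big[e^{i\omega_\ell X^\circ}\mid\xi\big]=\frac{e^{-\tau^2\omega_\ell^2/2}}{2nkA}\sum_{j\le k}w_j\,\psi(\xi_{\ell j}). \tag{8}
$$

**Step 3: reading the multiset.** If $q\ge2$, assign to the group with offset $o$ the returned values in $[o-P,o+2P)$. If $q=1$, assign it all of them. Estimate the left side of (8) by summing $e^{i\omega_\ell X}$ over the assigned values and dividing by the group size. This uses only the multiset. There are three sources of error.

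- Sampling contributes expected absolute error at most $\sqrt2e^{-4\Lambda}$.
- The shifts $\eta$ contribute at most $\omega\tau\sqrt{10/b}\le\sqrt{10\Lambda}\,e^{-4\Lambda}$.
- A probe can be misassigned only if $q\ge2$ and $|X-a|>P$. When $q\ge2$ we have $P=4\pi\tau\Lambda^{3/2}$ and $|\eta|\le P/2$. By (7), given the design, $X^\circ-a$ is centred Gaussian with standard deviation at most $\Lambda\tau$. So misassignment has probability at most $2e^{-19\Lambda}$. Each misassigned probe affects at most two groups, so the expected error, averaged over groups, is at most $8e^{-19\Lambda}$.

Multiply the estimate by $2nkAe^{\tau^2\omega_\ell^2/2}\le2\Lambda^4ke^{\Lambda/2}$, and call the result $Z_\ell$. Call a pair consisting of a group and an index $\ell$ a *block*. By Markov's inequality and $k\le e^\Lambda$, the probability that

$$
\Big|Z_\ell-\sum_jw_j\psi(\xi_{\ell j})\Big|>\frac1{20k}, \tag{9}
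$$

averaged over the $nq$ blocks, is at most $C\Lambda^{9/2}e^{-3\Lambda/2}\le\beta$.

**Step 4: decoding.** A block outputs $j$ if $|Z_\ell-w_j|<1/(8k)$, and otherwise outputs nothing. At most one $j$ can qualify.

Call a block *bad* if (9) holds or one of its $\xi_{\ell j}$ violates the conditions in (6). For large $k$, the normal tail bound $\varphi_1(x)\le(x+1/x)/k$ bounds the probability of the second event by

$$
2k\delta\,\varphi_1(x-\delta)+k\Pr(N(0,1)\ge2x)\le3\beta .
$$

So the average probability of being bad is at most $4\beta$.

In a block that is not bad, $Z_\ell$ is within $1/(8k)$ of $\sum_{j:\xi_{\ell j}>x}w_j$. Each weight lies in $(1/2,3/4]$. The block therefore outputs an index exactly when a single $\xi_{\ell j}$ exceeds $x$, and it outputs that index. The probability that a single $\xi_{\ell j}$ exceeds $x$ is $(1-1/k)^{k-1}\ge1/e$.

Let $\zeta$ be the score of a block's output coordinate, or zero if it outputs nothing. Let $\bar\zeta$ be the average over blocks. For large $k$ we have $\mathbb E\max_j\xi_{\ell j}^2\le4x^2$. Applying Cauchy–Schwarz to the bad blocks,

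$$
\mathbb E\bar\zeta\ge x(e^{-1}-4\beta)-2x\sqrt{4\beta}\ge x/4,\qquad\mathbb E\bar\zeta^2\le4x^2 .
$$

A second application gives $\Pr(\bar\zeta\ge x/8)\ge1/256$.

Let $v$ be the normalised sum of the output coordinate vectors, or any fresh coordinate vector if there are none. On the event $\bar\zeta\ge x/8$,

$$
S(v)^2\ge nq\,\bar\zeta^2\ge Nx^2/128\ge c_1mN. \qquad\square
$$

### B.2 ITERATING THE TAGGED BATCH

The hypothesis on $r$ lets us assume that $r$ exceeds any fixed absolute constant.

**Initial anchor.** Use $n_0=\lfloor r/8\rfloor$ rounds to measure $n_0$ fresh coordinates. Let $\xi$ be their scores and $\hat\xi$ the measurements, and put $u_1=\hat\xi/\|\hat\xi\|$. The component of $\xi$ orthogonal to $\hat\xi$ has norm at most $\|\hat\xi-\xi\|$. Since $\tau^2/b\le1/2$, chi-squared concentration gives

$$
S(u_1)^2\ge\|\xi\|^2-\|\hat\xi-\xi\|^2\ge n_0/4
$$

with probability at least $1-e^{-cr}$.

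If $b$ is below an absolute constant, one more batch of probes of $u_1$ gives $T\ge c\sqrt r\ge c'\sqrt M$ with the required probability. So assume from now on that $b$ is large.

**Parameters.** Put $\Lambda=\max\{\Lambda_0,\lfloor L/16\rfloor\}$, and take $\omega$ and $m$ from Lemma 3. Put

$$
N_*=\lfloor be^{-8\Lambda}\rfloor,\qquad h=\min\Big\{\frac{L^{3/2}}{\sigma(1+\sigma L)^{2/3}},\ \sqrt{\frac br}\Big\}.
$$

Since $\Lambda\asymp L$ and $\tau\asymp\sigma$, we have $m\omega\ge ch$. Since $b$ is large, $N_*\ge cbe^{-L/2}\ge1$. We also have

$$
N_*\ge c\,rh^2. \tag{10}
$$

Indeed, if $\sigma^2b\le r$, then $L\le2$ and $rh^2\le b$. Otherwise $rh^2\le rL^3/\sigma^2\le4bL^3e^{-L}\le Cbe^{-L/2}$.

**Stages.** Let $v_1$ be a fresh coordinate vector. Run $K=\lfloor r/4\rfloor$ stages of three rounds each. Stage $t$ starts from an orthonormal pair $(u_t,v_t)$. Put $E_t=S(u_t)^2+S(v_t)^2$.

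The first two rounds measure $S(u_t)$ and $S(v_t)$, with error vector $\epsilon_t\sim N(0,\tau^2I_2/b)$. Let $s_t$ be the norm of the pair of measurements. Rotate $(u_t,v_t)$ to $(u_{t+1},u^\perp)$ so that the measurements become $(s_t,0)$. Then

$$
(S(u_{t+1})-s_t)^2+S(u^\perp)^2=\|\epsilon_t\|^2 .
$$

In particular $S(u_{t+1})^2\ge E_t-\|\epsilon_t\|^2$, and (5) holds with probability $1-e^{-5}$.

The third round runs the batch of Lemma 3 with $N_t=\min\{N_*,\lfloor c_1\omega s_t\rfloor\}$ and returns $v_{t+1}$. If $N_t=0$, it probes any fresh coordinate vector and returns that instead.

Call the stage *good* if $S(v_{t+1})^2\ge c_1mN_t$. Given the past, this has probability at least $c_1/2$. So with probability at least $1-e^{-cr}$ there are at least $c_1K/4$ good stages.

**Growth.** Put $F_t=E_1+\sum_{j=2}^{t}S(v_j)^2$. Then $E_t\ge F_t-\sum_{j<t}\|\epsilon_j\|^2$. Since $b$ is large, with probability at least $1-e^{-cr}$ we have

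$$
E_1\ge n_0/4,\qquad\sum_{j\le K}\|\epsilon_j\|^2\le r/b\le E_1/16 .
$$

On this event $E_t\ge15F_t/16$ and $s_t\ge\sqrt{F_t}/2\ge c\sqrt r$. In particular $c_1\omega s_t\ge1$. By (10) and $m\omega\ge ch$, each good stage gives

$$
F_{t+1}\ge F_t+c_2\min\{rh^2,\ h\sqrt{F_t}\}
$$

for an absolute constant $c_2\le1$. The other stages do not decrease $F_t$.

Put $z_t=\sqrt{F_t}/h$. Then $z_1\ge b^{-1/2}$, and each good stage gives

$$
z_{t+1}^2\ge z_t^2+c_2\min\{r,z_t\}.
$$

While $z_t<c_2/2$, this implies $z_{t+1}/c_2\ge\sqrt{z_t/c_2}$. So $z_t\ge c_2/2$ after $\lceil\log_2\log_2b\rceil$ good stages. Each later good stage adds at least $c_2/4$, until $z_t\ge r$. The hypothesis on $r$ leaves at least $c_1K/8$ good stages for this second phase. Hence $z_{K+1}\ge cr$.

**Last round.** We have used $n_0+3K\le r-1$ rounds. Fill one more batch with probes of $u_{K+1}$ and $v_{K+1}$. One of these vectors has absolute score at least $\sqrt{E_{K+1}/2}$, which is at least $c\sqrt r$. With probability at least $1-e^{-cr}$, the noise in its first probe is less than half of that. Therefore

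$$
T\ge c\sqrt{F_{K+1}}\ge c'rh\ge c'\,U/(1+\sigma L)^{2/3}.
$$

A union bound over the exceptional events gives the stated probability. Finally, $\sigma L$ is bounded if $\sigma\le1/\log b$ or $r\ge\sigma^2b$, which gives the last assertion. □

## C PROOFS OF THE REMAINING RESULTS

**Corollary 1.** Put $x=r/(\sigma^2b)$. Then $L=\log(e+1/x)$ and $U/\sqrt M=\min\{1,\sqrt x\,L^{3/2}\}$. If $x\to0$, Proposition 1 gives $V/\sqrt M\to0$. If $x$ is bounded below along a subsequence, then $L$ is bounded there, and Proposition 2 bounds $V/\sqrt M$ below. Recall that $V_{\rm lab}\asymp\sqrt M$. □

**Corollary 2.** Each of the four multiple-testing procedures rejects when the smallest $p$-value is at most $\alpha/(M\sum_{j\le M}1/j)$. The max-$t$ critical value is at most Bonferroni's. So, for fixed $\alpha$, all five reject once $T$ exceeds a threshold of the form $(1+o(1))\sqrt{2\log M}$.

Since $(1+\sigma L)^{2/3}\le2L$, the proof of Proposition 2 gives $T^2\ge c\,r^2h^2\ge c'\min\{M,\ r^2L/\sigma^2\}$ with probability tending to one. Also $\log M\le L+\log(r/\sigma^2)+\log r\le3Lr/\sigma^2$. Hence $T^2/\log M\to\infty$ in probability. □

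**Proposition 3.** Here $\sigma^2=1-\rho^2$ may take any fixed value in $(0,1)$. Put

$$
\gamma=\frac{2\rho^2}{1+\rho^2},\qquad K=\lfloor b^\gamma\rfloor,\qquad n=\lfloor b/K\rfloor,\qquad\lambda=\frac{\sqrt{2\log K}}{2\rho}.
$$

Then $e^{\lambda^2\sigma^2}\le b^{1-\gamma}\le2n$. Take $K$ representatives with scores $Z_i$, which the searcher never submits. Put $w_i=e^{\lambda\rho Z_i}$ and $w_*=\max_iw_i$.

Draw independent uniform signs $s_i$. In one round, submit $n$ new variants of each representative with $s_i=1$. In the next, do the same for those with $s_i=-1$. From the two multisets compute

$$
D=\frac{e^{-\lambda^2\sigma^2/2}}n\Big(\sum_{\text{first batch}}e^{\lambda S(f)}-\sum_{\text{second batch}}e^{\lambda S(f)}\Big).
$$

Given $Z$, the variable $s_iD$ has mean $w_i$. Its variance is at most

$$
\big(1+e^{\lambda^2\sigma^2}/n\big)\sum_jw_j^2\le3\sum_jw_j^2 .
$$

We have $\mathbb E\sum_jw_j^2=K^2$, so $\sum_jw_j^2\le K^2\log K$ with probability tending to one. With probability tending to one we also have

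$$
\max_iZ_i\ge\sqrt{2\log K}-\frac{\log\log K}{\sqrt{2\log K}},
$$

which gives $w_*^2\ge K^2/\log K$. On these events the variance of $s_iD$ is at most $3w_*^2\log^2K$.

By Chebyshev's inequality, an average of $\lceil200\log^2K\rceil$ independent repetitions estimates $w_i$ to within $w_*/4$ with probability at least $3/4$. The median of $C\log K$ such averages does so for all $i$ at once, with probability tending to one. This takes $O(\log^3b)$ rounds.

The index $\hat\imath$ with the largest estimate has $w_{\hat\imath}\ge w_*/2$. Hence $Z_{\hat\imath}\ge(1-o(1))\sqrt{2\gamma\log b}$. Submit $b$ new variants of that representative. With probability tending to one, the largest of their scores is at least

$$
(\rho\sqrt\gamma+\sigma-o(1))\sqrt{2\log b}.
$$

Since $\log M\sim\log b$, this is the stated bound. The constant exceeds $\rho^2+\sigma^2=1$, so $T$ exceeds the threshold in the proof of Corollary 2. □
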